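\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,graphicx}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\T}{\mathcal T}
\newcommand{\En}{\mathcal E}
\newcommand{\LV}{\mathsf V}
\newcommand{\gap}{\mathcal G}
\newcommand{\Gs}{G_\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\dmix}{d_{\mathrm{mix}}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\Est}{\operatorname{Est}}
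\newcommand{\LMO}{\operatorname{LMO}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Tht}{\widetilde\Theta}

\title{\bf Variance Reduction along a Known Markov Chain:\\
Near-Optimal Rates between $\eps^{-2}$ and $\eps^{-3}$\\
for Nonconvex Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonconvex composite optimization over a compact convex set when the
losses arrive along one trajectory of a uniformly ergodic Markov chain on a
general state space. Every loss is smooth, the gradient noise is bounded, and
a loss can be queried only while its state is current. Existing guarantees for
the generalized Frank--Wolfe gap scale as $\eps^{-3}$ times a power of the
mixing time $\tau$. We determine the dimension-free sample complexity of a
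\emph{given} chain whose kernel $P$ is known and whose states are observed. It
is governed by one function $\Gamma_P(\delta)$, which is $\delta^{-1}$ times
the largest long-run variance of a bounded vector observable whose
second-moment matrix has Frobenius norm at most $\delta$. With the problem
constants normalized to one, a conditional-gradient method reaches expected
gap $\eps$ from $\Ot((\Gamma_P(\eps)+\tau)\eps^{-2})$ states. Every randomized
algorithm needs $\widetilde\Omega(\Gamma_P(\eps)\eps^{-2})$ states whenever
$\Gamma_P(\eps)$ exceeds $\tau$ by a polylogarithmic factor. Neither bound
depends on the number of states. For a chain with a nonatomic stationary law
and a transition density, the mixing time drops out of the $\eps^{-3}$ term as
$\eps\to0$. For the lazy walk on a torus of dimension $k\ge5$, the complexity is
$\Tht(\tau\eps^{-3+4/k})$ over a polynomial range of accuracies. Every exponent
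strictly between $2$ and $3$ is the asymptotic exponent of some chain. The
method uses precomputed weights that depend on $P$, and we do not bound the cost
of computing them in general.
\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\X}\ F(x):=f(x)+h(x),\qquad f(x)=\E_{z\sim\pi}[f(x;z)],
\end{equation}
where $\X$ is compact and convex with diameter $D$, $h$ is convex, and each
$f(\cdot;z)$ is $L$-smooth and possibly nonconvex. The data are the successive
states of a Markov chain with kernel $P$, stationary law $\pi$ and mixing time
$\tau$. The cost of a method is the number of states it consumes.

Peng \cite{peng} combined recursive variance reduction with a linear
minimization oracle in this model. For a fixed noise level, that method needs
$\Ot(\tau^{5/2}\eps^{-3}+\tau^5\eps^{-2})$ states. The paper asks for
information-theoretic lower bounds that identify the true cost of dependence.
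A bound in terms of $\tau$ can answer this only for the worst chain. In
applications such as Markov chain Monte Carlo or a random walk on a network,
the kernel is fixed and often known. We therefore ask what each chain costs at
each accuracy.

For a bounded map $\varphi:\Z\to\R^k$, let $\LV(\varphi)$ be its long-run
variance along the chain, summed over coordinates. Define the \emph{variance
profile}
\begin{equation}\label{eq:profile}
\Gamma_P(\delta):=\frac1\delta\,
\sup\Big\{\LV(\varphi):\ k\ge1,\ \sup_z\norm{\varphi(z)}\le1,\
\norm{\E_\pi[\varphi\varphi^\top]}_{\mathrm F}\le\delta\Big\}.
\end{equation}
A unit-norm observable satisfies the last constraint only if it is spread over
at least $\delta^{-2}$ directions. The profile thus measures how persistent
\emph{diffuse} noise can be. Let $\Gs$ bound the gradient noise, let $\Delta$
bound the initial suboptimality, and put
\begin{equation}\label{eq:scales}
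\delta:=\frac{\eps}{\Gs D},\qquad \T:=\frac{L\Delta D^2}{\eps^2}.
\end{equation}
Here $\T$ is the iteration count of the exact-gradient method. Under the
assumptions of Section~\ref{sec:setup} and in the parameter range
\eqref{eq:range}, we prove that the minimax number of states $N^*$ satisfies
\[
N^*=\Ot\big((\Gamma_P(\delta)+\tau)\,\T\big),\qquad
N^*=\widetilde\Omega\big(\Gamma_P(\delta)\,\T\big).
\]
The lower bound holds when $\Gamma_P(\delta)$ exceeds $\tau$ by a
polylogarithmic factor (Theorems~\ref{thm:upper} and~\ref{thm:lower}). These
bounds determine $N^*$ up to logarithms and an additive term $\Ot(\tau\T)$. No
reversibility, symmetry or finiteness is assumed. Table~\ref{tab:rates} lists
some consequences.

\begin{table}[t]
\centering
\caption{Numbers of consumed states, with $L,\Delta,D,\Gs$ fixed. The first two
rows concern the unconstrained gradient norm under other assumptions. The
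methods in the first three rows do not use $P$. The last four rows hold in the
accuracy ranges of Corollary~\ref{cor:examples}.}
\label{tab:rates}
\vspace{0.4em}
\resizebox{\linewidth}{!}{%
\begin{tabular}{@{}lll@{}}
\toprule
Chain & Complexity & Reference\\
\midrule
finite & $\Ot(\tau_{\mathrm{hit}}\eps^{-2})$ & \cite{even}\\
finite & $O(\tau\pi_{\min}^{-1/2}\eps^{-3})$ & \cite{sunwei}\\
general & $\Ot(\tau^{5/2}\eps^{-3}+\tau^5\eps^{-2})$ & \cite{peng}\\
\midrule
general, $P$ known & $\Ot((\Gamma_P(\eps)+\tau)\eps^{-2})$ & Theorem~\ref{thm:upper}\\
general, $\Gamma_P(\eps)\ge\tau\cdot\mathrm{polylog}$ &
$\widetilde\Omega(\Gamma_P(\eps)\eps^{-2})$ & Theorem~\ref{thm:lower}\\
\midrule
worst chain with mixing time $\tau$ & $\Tht(\tau\eps^{-3})$ & Corollary~\ref{cor:examples}(a)\\
nonatomic $\pi$, transition density & $\Tht(\eps^{-3})$ & Corollary~\ref{cor:examples}(b)\\
lazy walk on $\mathbb Z_n^k$, $k\ge5$ & $\Tht(\tau\eps^{-3+4/k})$ & Corollary~\ref{cor:examples}(c)\\
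independent, $\pi_i\propto i^{-s}$ & $\Tht(\eps^{-2-1/(2s-1)})$ & Corollary~\ref{cor:examples}(d)\\
\bottomrule
\end{tabular}}
\end{table}

The two bounds meet different obstacles. For the upper bound, averaging along
the trajectory cannot beat $\eps^{-3}$, and a table of past gradients is useless
if states do not recur. We use a second block of states to estimate the sampling
error of a first block. A minimax argument gives one weighting rule that works
for all bounded integrands. The part of an integrand that this rule fails to
correct is necessarily diffuse, which is how \eqref{eq:profile} arises.

For the lower bound, the chain is prescribed, so we cannot design it to be hard.
We start from a near-maximizer in \eqref{eq:profile} and extract many pairs of
sets that the chain crosses rarely. We then build individually smooth losses on
a ball whose minimization requires repeated crossings of most pairs.

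Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup}
fixes the model. Section~\ref{sec:alg} describes the method,
Section~\ref{sec:results} states the results, and Section~\ref{sec:concl}
concludes. All proofs are in the appendices.

\section{Related Work}\label{sec:related}

\paragraph{Optimization with Markovian data.}
Nonconvex methods without variance reduction attain $\Ot(\eps^{-4})$, with a
factor that depends on the mixing time \cite{dorfman,beznosikov}. For
unconstrained problems, Sun and Wei \cite{sunwei} give an $O(\eps^{-3})$ method
and an $\Omega(\eps^{-3})$ worst-case lower bound under mean-squared smoothness.
On finite chains, Even \cite{even} and Sun and Wei \cite{sunwei2} obtain
$\eps^{-2}$ rates and prove lower bounds. Even's factor is the hitting time,
which is at least of the order of the number of states. The closest work is
\cite{peng}. We use its problem class, its stationarity measure and its clipping
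safeguard. To our knowledge, no earlier result describes how the complexity of
a given chain varies with the accuracy.

\paragraph{Recursive variance reduction.}
Our outer loop is a conditional-gradient version of SPIDER
\cite{fang,yurtsever}. Its dyadic schedule is the tree recursion used in private
optimization \cite{asi,arora}. The new component of the method is the estimator
called at each node of the tree.

\paragraph{Learned control variates.}
Fitting a control variate from data can beat the square-root Monte Carlo rate
\cite{oates}, also along a Markov chain \cite{azais}. See \cite{belomestny} for
fitting by long-run variance, and \cite{nobile} for a use in stochastic gradient
methods. Those gains depend on how well the integrand can be approximated in a
chosen function class. Our integrands are arbitrary bounded measurable
functions of the state, so the gain comes from the chain alone.

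\paragraph{Lower bounds.}
Hidden chains of directions and random rotations come from
\cite{carmon,arjevani}. Placing alternate links in distant regions is used in
\cite{scaman,even}. Peng, Tang and Jia \cite{dwh} obtain individual smoothness
for finite sums by spreading each hidden direction over all components, and our
keys follow the same principle. We also use the resolvent method of Kipnis and
Varadhan \cite{kv}, and Gaussian rounding of a spectral embedding as in
higher-order Cheeger inequalities \cite{lrtv}.

\section{Assumptions and Preliminaries}\label{sec:setup}

\paragraph{Notation.}
The letters $c,C$ denote positive absolute constants that may change between
lines. The symbols $\Ot,\widetilde\Omega,\Tht$ hide powers of
\[
\ell:=\ln(2/\delta),\qquad \ell_\tau:=\ln(2\tau).
\]
The norm $\norm\cdot$ is Euclidean, and $\Pi_H$ is the projection onto the
centered ball of radius $H$. For measurable $\varphi:\Z\to\R^k$, we write
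$\pi(\varphi)$ for its mean, $\norm\varphi_\infty$ for its supremum norm, and
$\norm\varphi_2$, $\inner\cdot\cdot_\pi$ for the norm and inner product of
$L^2(\pi;\R^k)$.

\begin{assumption}[Problem]\label{asm:problem}
The set $\X$ is a compact convex subset of a Euclidean space, with diameter at
most $D$. The function $h$ is closed, convex and finite on $\X$. A given point
$x_0\in\X$ satisfies $F(x_0)-\min_\X F\le\Delta$.
\end{assumption}

\begin{assumption}[Losses]\label{asm:loss}
The losses are jointly measurable and $\nabla f(x)=\E_\pi\nabla f(x;z)$. For all
$z\in\Z$ and $x,y\in\X$,
\[
\norm{\nabla f(x;z)-\nabla f(y;z)}\le L\norm{x-y},\qquad
\norm{\nabla f(x;z)-\nabla f(x)}\le\Gs.
\]
\end{assumption}

\begin{assumption}[Chain]\label{asm:chain}
The space $\Z$ is standard Borel. With
$\dmix(j):=\sup_z d_{\mathrm{TV}}(P^j(z,\cdot),\pi)$, the mixing time
$\tau:=\min\{j\ge1:\dmix(j)\le1/4\}$ is finite. Hence
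$\dmix(j)\le2^{-\lfloor j/\tau\rfloor}$ \cite{levin}.
\end{assumption}

We work throughout in the range
\begin{equation}\label{eq:range}
1\le1/\delta\le\T,\qquad \Gs\le LD,\qquad \Delta\le LD^2.
\end{equation}
For fixed positive problem constants, the first condition holds for all small
$\eps$.

\paragraph{Oracle and stationarity measure.}
Let $\LMO(g)$ be the set of minimizers of $\inner gv+h(v)$ over $v\in\X$. The
generalized Frank--Wolfe gap is
\[
\gap(x):=\max_{v\in\X}\{\inner{\nabla f(x)}{x-v}+h(x)-h(v)\}.
\]

\begin{definition}[Streaming complexity]\label{def:alg}
A streaming algorithm knows $P,\X,h,x_0$ and the problem constants. It observes
$z_0,\dots,z_{N-1}$ in order and outputs $\hat x\in\X$. While $z_t$ is current,
it may adaptively query the value and gradient of $f(\cdot;z_t)$ on $\X$. Its
total number of queries has a finite bound, which is arbitrary but independent
of the dimension. Randomization, memory and computation are unrestricted. Let
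$N^*$ be the least $N$ for which such an algorithm achieves
$\E\gap(\hat x)\le\eps$ on all instances, in all dimensions and from all initial
laws of the chain.
\end{definition}

\paragraph{The variance profile.}
A block $\omega\in\Z^m$ is a segment of $m$ consecutive states, and
$\hat\pi_\omega(\varphi)$ is the average of $\varphi$ over it. For a stationary
block, set
\[
V_m(\varphi):=\E\norm{\hat\pi_\omega(\varphi)-\pi(\varphi)}^2,\qquad
\LV(\varphi):=\lim_{m\to\infty}mV_m(\varphi).
\]
Define the \emph{overlap}
\[
\ov(\varphi):=\norm{\pi(\varphi\varphi^\top)}_{\mathrm F}
=\Big(\iint\inner{\varphi(z)}{\varphi(z')}^2\,\pi(dz)\pi(dz')\Big)^{1/2}.
\]
Let $\mathcal C_\delta$ be the class of maps, into any finite dimension, with
$\norm\varphi_\infty\le1$ and $\ov(\varphi)\le\delta$. Then
$\Gamma(\delta):=\Gamma_P(\delta)=\delta^{-1}\sup_{\mathcal C_\delta}\LV$.

\begin{lemma}[Basic bounds, proof in Appendix~\ref{app:upper}]\label{lem:basic}
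\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $\norm\varphi_\infty\le1$, then $\LV(\varphi)\le8\tau$ and
$V_m(\varphi)^{1/2}\le(\LV(\varphi)/m)^{1/2}+8\tau/m$.
\item $\Gamma(\delta)$ is nonincreasing, $\delta\Gamma(\delta)$ is
nondecreasing, and $\Gamma(\delta)\le8\tau/\delta$.
\item If $\psi$ is bounded and $\pi(\psi)=0$, then
$\norm\psi_2\le7\tau\norm{(I-P)\psi}_2$.
\end{enumerate}
\end{lemma}

\section{The Proposed Algorithm}\label{sec:alg}

\subsection{Gradient Estimation: Two Weighted Blocks}

Fix an accuracy $\alpha\in(0,1]$ and set
\[
m_\alpha:=\lceil16(\Gamma(\alpha)+\tau)/\alpha\rceil,\qquad
b_\alpha:=\tau\lceil\log_2(1/\alpha)\rceil.
\]
Theorem~\ref{thm:weights} provides a weight function
$W_\alpha:\Z^{m_\alpha}\times\Z\to\R$ that depends only on $P$ and $\alpha$. For
two blocks $\omega,\omega'$ of length $m_\alpha$, define
\begin{equation}\label{eq:two}
\mathcal I_\alpha(\varphi):=\hat\pi_\omega(\varphi)
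-\hat\pi_{\omega'}\big(W_\alpha(\omega,\cdot)\,\varphi\big).
\end{equation}
The function $W_\alpha(\omega,\cdot)$ is a smoothed density of the signed
measure $\hat\pi_\omega-\pi$. The second term therefore estimates the error of
the first.

Suppose that $\norm{\varphi(z)-\varphi(z')}\le H$ for all $z,z'$. The routine
$\Est(\varphi,H,\alpha)$ reads one state $z^\circ$, skips $b_\alpha$ states,
reads $\omega$, skips $b_\alpha$ more states, and reads $\omega'$. It returns
\[
\varphi(z^\circ)+\Pi_H\big(\mathcal I_\alpha(\varphi-\varphi(z^\circ))\big).
\]
The block $\omega$ is complete before $\omega'$ begins, so every weight is
available when its state is current.

\subsection{The Dyadic Recursion}

Algorithm~\ref{alg:main} estimates a gradient difference across $2^j$ iterations
once every $2^j$ iterations. It refreshes the gradient at the top level. It
makes at most two gradient queries per state and one LMO call per iteration.

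\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Weighted conditional gradient along a known chain}\label{alg:main}
$\gamma=\eps/(2LD^2)$,\quad $T=\lceil8\T\rceil$,\quad $J=\lceil\log_2(2/\delta)\rceil$\;
$H_j=2^j\eps/D$ and $\alpha_j=2^{-j}/(12(J+1))$ for $0\le j\le J$\;
\For{$t=0,\dots,T-1$}{
let $j\le J$ be maximal such that $2^j$ divides $t$\;
\lIf{$j=J$}{$g_t=\Est(\nabla f(x_t;\cdot),H_J,\alpha_J)$}
\lElse{$g_t=g_{t-2^j}+\Est(\nabla f(x_t;\cdot)-\nabla f(x_{t-2^j};\cdot),H_j,\alpha_j)$}
$v_t\in\LMO(g_t)$,\quad $x_{t+1}=x_t+\gamma(v_t-x_t)$\;
}
\KwOut{$\hat x$ uniform on $x_0,\dots,x_{T-1}$}
\end{algorithm}

\section{Convergence and Sample Complexity}\label{sec:results}

Assumptions~\ref{asm:problem}--\ref{asm:chain} and the range \eqref{eq:range}
are in force in this section.

\subsection{Integration along the Chain}

\begin{theorem}[Universal weights, proof in Appendix~\ref{app:upper}]\label{thm:weights}
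For every $\alpha\in(0,1]$ there is a measurable $W_\alpha$ such that, for
independent stationary blocks $\omega,\omega'$,
\[
\E\norm{\mathcal I_\alpha(\varphi)-\pi(\varphi)}^2\le2\alpha^2
\]
for all $k$ and all measurable $\varphi:\Z\to\R^k$ with $\norm\varphi_\infty\le1$.
\end{theorem}

The block length is chosen so that plain averaging has error at most $\alpha$ on
the small class $\mathcal C_\alpha$. The theorem extends this accuracy to every
bounded integrand. For a fixed $\varphi$, the optimal weights leave the
averaging error of a residual $\chi$, and optimality forces
$\ov(\chi)^2\le V_{m_\alpha}(\chi\otimes\varphi)+\alpha^2$. The tensor product
has overlap at most $\ov(\chi)$. The inequality therefore closes and gives
$\ov(\chi)\le2\alpha$.

\subsection{The Upper Bound}

\begin{theorem}[Upper bound, proof in Appendix~\ref{app:upper}]\label{thm:upper}
From any initial law, Algorithm~\ref{alg:main} achieves $\E\gap(\hat x)\le\eps$.
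It makes $\lceil8\T\rceil$ LMO calls and consumes a deterministic number of
states, which is at most
\[
C\ell^2\,(\Gamma(\delta)+\tau)\,\T.
\]
With $W_\alpha=0$ and $m_\alpha=\lceil32\tau/\alpha^2\rceil$, the method needs no
knowledge of $P$ beyond $\tau$. It then achieves the same accuracy from
$C\ell^2\tau\T/\delta$ states.
\end{theorem}

\subsection{From the Profile to Crossing Systems}

For disjoint sets $A,B\subset\Z$, let $U_{A,B}(N)$ be the number of passages
from $B$ to $A$ up to time $N$. This is the largest $k$ for which there are
times $0\le b_1<a_1<\dots<b_k<a_k\le N$ with $z_{b_i}\in B$ and $z_{a_i}\in A$.

\begin{definition}[Crossing system]
An \emph{$(m,\beta)$-system} is a finite list of pairs $(A_i,B_i)_{i\le r}$. Each
pair consists of two disjoint sets of positive measure. For all $z$ and $N$, and
for the stationary chain, we require
\[
\frac1r\sum_i\frac{\ind{z\in A_i}}{\pi(A_i)^2}\le\beta^2,\qquad
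\frac1r\sum_i\frac{\ind{z\in B_i}}{\pi(B_i)^2}\le\beta^2,\qquad
\frac1r\sum_i\E\,U_{A_i,B_i}(N)\le\frac Nm.
\]
\end{definition}

Integrating the first condition shows that $\beta\ge1$. The parameter $\beta$
will be the noise-to-signal ratio of the hard instance, and $m$ will be the time
needed for one stage.

\begin{theorem}[Rounding, proof in Appendix~\ref{app:round}]\label{thm:round}
There are absolute constants $c,C$ with the following property. If
$\delta\in(0,1]$ and $\Gamma(\delta)\ge C\tau\ell\ell_\tau^2$, then the chain has
an $(m,\beta)$-system with
\[
\beta\le\frac1\delta,\qquad \frac m\beta\ge\frac{c\,\Gamma(\delta)}{\ell^3\ell_\tau^2}.
\]
\end{theorem}

\subsection{The Lower Bound}

\begin{proposition}[Systems give hard instances, proof in Appendix~\ref{app:hard}]\label{prop:hard}
There is an absolute $c_0\in(0,1]$ such that every $(m,\beta)$-system with
$\beta\le c_0/\delta$ gives $N^*\ge c\,(m/\beta)\T$. The hard instances have
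$h=0$, a Euclidean ball as the feasible set, and a stationary start.
\end{proposition}

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c,C$ such that
$\Gamma(\delta)\ge C\tau\ell\ell_\tau^2$ implies
\[
N^*\ge\frac{c\,\Gamma(\delta)\,\T}{\ell^3\ell_\tau^2}.
\]
\end{theorem}

\begin{proof}
Put $\delta'=\delta/c_0$. Since $\Gamma(\delta)\le8\tau/\delta$, the hypothesis
gives $\delta'\le1$ when $C$ is large. Lemma~\ref{lem:basic}(b) gives
$\Gamma(\delta')\ge c_0\Gamma(\delta)$. Apply Theorem~\ref{thm:round} at
$\delta'$, and then Proposition~\ref{prop:hard}.
\end{proof}

For a fixed chain, the side condition does not affect the dependence on $\eps$.

\begin{corollary}[The rate of every chain]\label{cor:fixed}
Fix the problem constants and a chain whose stationary law is not a point mass.
As $\eps\to0$,
\[
N^*=\Tht\big((1+\Gamma_P(\delta))\,\eps^{-2}\big),
\]
where the hidden constants may depend on the chain and the problem constants.
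\end{corollary}

\begin{proof}
Choose $A$ with $0<\pi(A)\le1/2$. The single pair $(A,A^c)$ is a
$(1,1/\pi(A))$-system, so $N^*\ge c\,\pi(A)\T$ for small $\eps$. This gives the
lower bound when the hypothesis of Theorem~\ref{thm:lower} fails. The rest
follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

\subsection{Computing the Profile}

\begin{proposition}[Two formulas, proof in Appendix~\ref{app:ex}]\label{prop:formulas}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Suppose that $\pi$ has no atoms and that $P(z,\cdot)$ is the sum of a mass
$r(z)$ at $z$ and a measure absolutely continuous with respect to $\pi$. Then
\[
\lim_{\delta\to0}\delta\,\Gamma(\delta)=\kappa_P:=\int\frac{1+r(z)}{1-r(z)}\,\pi(dz).
\]
\item Suppose that $P$ is finite, irreducible and reversible, with nontrivial
eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Put
$\gamma_i=(1+\lambda_i)/(1-\lambda_i)$, with $\gamma_i=0$ beyond the last
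eigenvalue, and let
\[
S(\delta):=\Big(\sum_{i\le\lceil\delta^{-2}\rceil}\gamma_i^2\Big)^{1/2}.
\]
Then $\Gamma(\delta)\le2S(\delta)$ for $\delta\le1$. If the automorphisms of $P$
act transitively on $\Z$, then also $\Gamma(\delta)\ge S(\delta)/2$.
\end{enumerate}
\end{proposition}

\begin{corollary}[Examples, proof in Appendix~\ref{app:ex}]\label{cor:examples}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For $P(z,\cdot)=(1-q)\delta_z+q\pi$ with nonatomic $\pi$, and for
$1/\delta\ge C\ell\ell_\tau^2$, we have $N^*=\Tht(\tau\Gs L\Delta D^3\eps^{-3})$.
No chain with mixing time $\tau$ costs more, up to logarithms.
\item In the setting of Proposition~\ref{prop:formulas}(a), and for $\delta$
below a threshold depending on $P$, we have
$N^*=\Tht(\kappa_P\Gs L\Delta D^3\eps^{-3})$.
\item For the lazy simple random walk on $\mathbb Z_n^k$ with fixed $k\ge5$, we
have $N^*=\Tht(\tau\,\delta^{-(1-4/k)}\T)$ whenever $\delta\ge n^{-k/2}$ and
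$\delta^{-(1-4/k)}\ge C_k\ell\ell_\tau^2$. The constants depend on $k$.
\item For independent samples from $\pi_i\propto i^{-s}$, $i\ge1$, with fixed
$s>1$, we have $N^*=\Tht(\delta^{-1/(2s-1)}\T)$ for small $\delta$. The constants
depend on $s$.
\end{enumerate}
\end{corollary}

Part (a) answers the worst-case question of \cite{peng}: the optimal dependence
on the mixing time is linear. Part (b) shows that within its class of kernels
the leading cost comes only from holding. A kernel with a density has
$\kappa_P=1$ however slowly it mixes, and for a Metropolis kernel $r$ is the
rejection probability. Parts (c) and (d) give exponents strictly between $2$
and $3$.

\subsection{Scope and Limitations}

\begin{remark}
The improvements over $\tau\eps^{-3}$ require observed states and a known
kernel. In general, $W_\alpha$ solves a convex minimax problem whose
computational cost we do not bound. Remark~\ref{rem:explicit} gives explicit
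weights for lazy reversible finite chains.

The lower bound is for high dimension and for streaming access. It does not
cover algorithms that store a loss and query it after the chain has moved. When
$\Gamma(\delta)<C\tau\ell\ell_\tau^2$, we prove $N^*=\Ot(\tau\T)$ but do not claim
that the factor $\tau$ is necessary.
\end{remark}

\section{Conclusions}\label{sec:concl}

For a known uniformly ergodic chain, the variance profile determines the
streaming complexity of \eqref{eq:problem} up to logarithms and an additive term
$\Ot(\tau\T)$. The bounds have a simple reading. A trajectory of length about
$\Gamma_P(\delta)/\delta$ estimates one gradient, and optimization costs about
$\delta\T$ such estimates.

\paragraph{Limitations.}
The results assume individual smoothness, bounded noise, a fixed kernel and the
range \eqref{eq:range}. The method also uses the problem constants.

\paragraph{Outlook.}
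It remains open when the weights can be learned from the trajectory at no extra
cost, and which quantity should replace $\tau$ when the profile is small.

\begin{thebibliography}{99}\small
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 2023.
\bibitem{arora} R. Arora, R. Bassily, T. Gonz\'alez, C. Guzm\'an, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. \emph{ICML}, 2023.
\bibitem{asi} H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. \emph{ICML}, 2021.
\bibitem{azais} R. Aza\"is, B. Delyon, F. Portier. Integral estimation based on Markovian design. \emph{Adv. Appl. Probab.}, 2018.
\bibitem{belomestny} D. Belomestny, L. Iosipoi, E. Moulines, A. Naumov, S. Samsonov. Variance reduction for Markov chains with application to MCMC. arXiv:1910.03643.
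\bibitem{beznosikov} A. Beznosikov, S. Samsonov, M. Sheshukova, A. Gasnikov, A. Naumov, E. Moulines. First order methods with Markovian noise: from acceleration to variational inequalities. \emph{NeurIPS}, 2023.
\bibitem{carmon} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 2020.
\bibitem{dorfman} R. Dorfman, K. Levy. Adapting to mixing time in stochastic optimization with Markovian data. \emph{ICML}, 2022.
\bibitem{even} M. Even. Stochastic gradient descent under Markovian sampling schemes. \emph{ICML}, 2023.
\bibitem{fang} C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.
\bibitem{kv} C. Kipnis, S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.}, 1986.
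\bibitem{levin} D. Levin, Y. Peres. \emph{Markov Chains and Mixing Times}, 2nd ed. AMS, 2017.
\bibitem{lrtv} A. Louis, P. Raghavendra, P. Tetali, S. Vempala. Many sparse cuts via higher eigenvalues. \emph{STOC}, 2012.
\bibitem{nobile} F. Nobile, M. Raviola, N. Schaeffer. Stochastic gradient with least-squares control variates. arXiv:2507.20981.
\bibitem{oates} C. Oates, M. Girolami, N. Chopin. Control functionals for Monte Carlo integration. \emph{J. R. Stat. Soc. B}, 2017.
\bibitem{dwh} Y. Peng, Z. Tang, W. Jia. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
\bibitem{peng} Z. Peng. Variance-reduced conditional gradient methods under Markovian sampling for nonconvex composite optimization. arXiv:2607.25785.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. \emph{ICML}, 2017.
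\bibitem{sion} M. Sion. On general minimax theorems. \emph{Pacific J. Math.}, 1958.
\bibitem{sunwei2} Z. Sun, E. Wei. Improved lower bounds for first-order stochastic non-convex optimization under Markov sampling. \emph{ICML}, 2025.
\bibitem{sunwei} Z. Sun, E. Wei. Learning from a single Markovian trajectory: optimality and variance reduction. \emph{NeurIPS}, 2025.
\bibitem{vc} V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.}, 1971.
\bibitem{yurtsever} A. Yurtsever, S. Sra, V. Cevher. Conditional gradient methods via stochastic path-integrated differential estimator. \emph{ICML}, 2019.
\end{thebibliography}

\appendix

\section{Proofs for the Upper Bound}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:basic}}

(a) Put $\bar\varphi=\varphi-\pi(\varphi)$ and $u=\sum_{j\ge0}P^j\bar\varphi$.
Since $\norm{P^j\bar\varphi}_\infty\le2\dmix(j)$, we have
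$\norm u_\infty\le4\tau$ and $(I-P)u=\bar\varphi$. Thus
\[
\sum_{t=1}^m\bar\varphi(z_t)=\sum_{t=1}^m\big(u(z_t)-Pu(z_{t-1})\big)+Pu(z_0)-Pu(z_m).
\]
The summands on the right are martingale differences with second moment
$\norm u_2^2-\norm{Pu}_2^2$. The boundary term has norm at most $8\tau$. This
proves the bound on $V_m$, together with
\begin{equation}\label{eq:lrv}
\LV(\varphi)=\norm u_2^2-\norm{Pu}_2^2
=2\inner{\bar\varphi}u_\pi-\norm{\bar\varphi}_2^2
\le2\inner{\bar\varphi}u_\pi\le8\tau.
\end{equation}

(b) The classes $\mathcal C_\delta$ increase with $\delta$. If $\alpha\le\delta$
and $\varphi\in\mathcal C_\delta$, then
$\sqrt{\alpha/\delta}\,\varphi\in\mathcal C_\alpha$, and its long-run variance is
$(\alpha/\delta)\LV(\varphi)$. The last claim follows from (a).

(c) For bounded centered $\xi$, apply Cauchy--Schwarz with respect to
$|P^j(z,\cdot)-\pi|$ to get
\[
\norm{P^j\xi(z)}^2\le2\dmix(j)\big(P^j\norm\xi^2(z)+\pi(\norm\xi^2)\big).
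\]
Hence $\norm{P^j\xi}_2\le2\dmix(j)^{1/2}\norm\xi_2$. These coefficients sum to at
most $2\tau/(1-2^{-1/2})\le7\tau$. Take $\xi=(I-P)\psi$ and use
$\psi=\sum_jP^j\xi$. \qed

\subsection{Proof of Theorem~\ref{thm:weights}}

Write $m=m_\alpha$. For $\varphi\in\mathcal C_\alpha$, Lemma~\ref{lem:basic}(a)
gives $V_m(\varphi)^{1/2}\le\alpha/4+\alpha/2$. Rescaling shows that
\begin{equation}\label{eq:vm}
V_m(\varphi)\le\alpha\max\{\alpha,\ov(\varphi)\}
\qquad\text{whenever }\norm\varphi_\infty\le1.
\end{equation}
Let $\mathcal H$ be the $L^2$ space of the product of the stationary block law
and $\pi$. For $W\in\mathcal H$, define
\[
\mathcal L(W,\varphi):=
\E\norm{\hat\pi_\omega(\varphi)-\hat\pi_{\omega'}(W(\omega,\cdot)\varphi)-\pi(\varphi)}^2
+\alpha^2\norm W_{\mathcal H}^2.
\]
Each state of $\omega'$ has law $\pi$ and is independent of $\omega$. Therefore
$\mathcal L(\cdot,\varphi)$ is a well-defined continuous convex function on
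$\mathcal H$.

\emph{Step 1: one integrand.}
Fix $\varphi:\Z\to\R^k$ with $\norm\varphi_\infty\le1$. On scalar functions
$g\in L^2(\pi)$, consider the bounded coercive quadratic form
\[
q(g):=V_m(g\varphi)+\alpha^2\pi(g^2).
\]
For $\xi\in\R^k$, the problem
\begin{equation}\label{eq:ridge}
\min_{g\in L^2(\pi)}\big\{\norm{\xi-\pi(g\varphi)}^2+q(g)\big\}
\end{equation}
has a minimizer $g_\xi$ that is linear in $\xi$. Its value is $\inner\xi{M\xi}$
for a symmetric matrix $M\succeq0$. Testing $g=0$ gives $M\preceq I$. Hence
$\chi:=M^{1/2}\varphi$ satisfies $\norm\chi_\infty\le1$.

Take $W(\omega,\cdot)=g_{\xi(\omega)}$, where
$\xi(\omega)=\hat\pi_\omega(\varphi)-\pi(\varphi)$. Conditioning on $\omega$ and
separating bias from variance gives
\[
\mathcal L(W,\varphi)=\E\inner{\xi(\omega)}{M\xi(\omega)}=V_m(\chi).
\]

For any $g$, put $\xi=\pi(g\varphi)$ in \eqref{eq:ridge} and test with the same
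$g$. This gives $\norm{\pi(g\chi)}^2\le q(g)$. Sum this inequality over the
coordinates $g=\chi_i$ to obtain
\[
\ov(\chi)^2=\sum_i\norm{\pi(\chi_i\chi)}^2\le V_m(\chi\otimes\varphi)+\alpha^2.
\]
The Gram kernel of $\chi\otimes\varphi$ is the product of those of $\chi$ and
$\varphi$. Thus $\norm{\chi\otimes\varphi}_\infty\le1$ and
$\ov(\chi\otimes\varphi)\le\ov(\chi)$. By \eqref{eq:vm},
\[
\ov(\chi)^2\le\alpha\max\{\alpha,\ov(\chi)\}+\alpha^2,
\]
so $\ov(\chi)\le2\alpha$. A second use of \eqref{eq:vm} gives
$\mathcal L(W,\varphi)\le2\alpha^2$. In particular, $\norm W_{\mathcal H}^2\le2$.

\emph{Step 2: all integrands.}
The ball $\{\norm W_{\mathcal H}^2\le2\}$ is weakly compact, and each
$\mathcal L(\cdot,\varphi)$ is weakly lower semicontinuous. Take
$\varphi_1,\dots,\varphi_n$ bounded by $1$ and a probability vector $\lambda$.
Then
\[
\sum_i\lambda_i\mathcal L(W,\varphi_i)
=\mathcal L\Big(W,\bigoplus_i\sqrt{\lambda_i}\,\varphi_i\Big),
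\]
and the direct sum is bounded by $1$. By Step 1, the minimum of this expression
over the ball is at most $2\alpha^2$.

The minimax theorem \cite{sion} exchanges minimum and maximum for a
convex--concave semicontinuous function on compact convex sets. It gives one $W$
with $\mathcal L(W,\varphi_i)\le2\alpha^2$ for all $i$. The weakly compact sets
$\{W:\mathcal L(W,\varphi)\le2\alpha^2\}$ therefore have the finite intersection
property. Let $W_\alpha$ be a real-valued measurable version of a point in their
intersection. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

\emph{One call.}
Condition on the past and on $z^\circ$. The integrand
$\varphi-\varphi(z^\circ)$ is then fixed and bounded by $H$. Its mean lies in the
ball of radius $H$, so clipping does not increase the error, and the clipped
error is at most $2H$. Since $\dmix(b_\alpha)\le\alpha$, the law of
$(\omega,\omega')$ is within total variation $2\alpha$ of that of two independent
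stationary blocks. Hence
\[
\E\norm{\Est(\varphi,H,\alpha)-\pi(\varphi)}\le\sqrt2\,\alpha H+4\alpha H\le6\alpha H.
\]
The call consumes $1+2b_\alpha+2m_\alpha\le C(\Gamma(\alpha)+\tau)/\alpha$ states.

\emph{Gradient error.}
For $j<J$, we have $\norm{x_t-x_{t-2^j}}\le2^j\gamma D$. The integrand therefore
has oscillation at most $2L\,2^j\gamma D=H_j$. For $j=J$, its oscillation is at
most $2\Gs\le H_J$. Unrolling the recursion writes $g_t$ as a sum of at most
$J+1$ calls whose targets telescope to $\nabla f(x_t)$. Each has expected error
at most $6\alpha_jH_j=\eps/(2D(J+1))$. Thus
$\E\norm{g_t-\nabla f(x_t)}\le\eps/(2D)$.

\emph{Descent.}
The range \eqref{eq:range} gives $\gamma\le1/2$. Smoothness of $f$, convexity of
$h$ and optimality of $v_t$ yield
\[
F(x_{t+1})\le F(x_t)-\gamma\gap(x_t)+\gamma D\norm{g_t-\nabla f(x_t)}
+\tfrac12L\gamma^2D^2.
\]
Summing over $t$ gives
\[
\E\gap(\hat x)\le\frac{\Delta}{\gamma T}+\frac\eps2+\frac{L\gamma D^2}2\le\eps.
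\]

\emph{Cost.}
Since $2^J\le4/\delta\le T$, level $j$ is used at most $2T2^{-j}$ times. The
number of states is therefore at most
$CT(J+1)\sum_{j\le J}(\Gamma(\alpha_j)+\tau)$. Lemma~\ref{lem:basic}(b) gives
$\Gamma(\alpha_j)\le\Gamma(\delta)(1+\delta/\alpha_j)$, and
$\sum_j\delta/\alpha_j\le96(J+1)$. This proves the first claim.

For $W_\alpha=0$ and $m_\alpha=\lceil32\tau/\alpha^2\rceil$,
Lemma~\ref{lem:basic}(a) gives $V_{m_\alpha}(\varphi)\le\alpha^2$ whenever
$\norm\varphi_\infty\le1$. The same argument applies with $8\tau/\alpha$ in place
of $\Gamma(\alpha)$. \qed

\section{Proof of Theorem~\ref{thm:round}}\label{app:round}

We first produce a slowly varying embedding of the state space. We then cut it
by random slabs. For the stationary chain, write
\[
\En(\psi):=\inner\psi{(I-P)\psi}_\pi=\tfrac12\E\norm{\psi(z_1)-\psi(z_0)}^2.
\]
The second expression shows that $\En^{1/2}$ is a seminorm and that
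$\En(\psi)\le2\norm\psi_2^2$, with or without reversibility.

\begin{lemma}[A slow embedding]\label{lem:slow}
For every $\varphi\in\mathcal C_\delta$ with $\LV(\varphi)>0$, there are
$\psi\in\mathcal C_\delta$ and $t\in(0,21\tau]$ such that
\[
\norm{(I-P)\psi}_2\le\frac3t\norm\psi_2,\qquad
t\norm\psi_2^2\ge\frac{c\,\LV(\varphi)}{\ell_\tau^2}.
\]
\end{lemma}

\begin{proof}
Keep $\bar\varphi$ and $u$ from the proof of Lemma~\ref{lem:basic}. For $s\ge0$,
the resolvent $R_s=(I+s(I-P))^{-1}$ is a convex combination of powers of $P$. It
satisfies
\[
s(I-P)R_s=I-R_s,\qquad sR_s=\int_0^sR_v^2\,dv,\qquad sR_s\bar\varphi=u-R_su.
\]
The continuous function $s\mapsto s\norm{R_s^2\bar\varphi}_2^2$ vanishes at $0$.
By the third identity it also vanishes at infinity. Let $M>0$ be its maximum,
attained at $t$. The second identity gives
\begin{equation}\label{eq:hardy}
\norm{R_s\bar\varphi}_2\le\frac1s\int_0^s\sqrt{M/v}\,dv=2\sqrt{M/s}.
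\end{equation}

Put $\psi=\frac12R_t^2\bar\varphi$. Then $\norm\psi_\infty\le1$ and
$t\norm\psi_2^2=M/4$. Centering and applying $R_t$ both decrease the
second-moment matrix in the semidefinite order, so $\ov(\psi)\le\delta$. By the
first identity and \eqref{eq:hardy},
\[
\norm{(I-P)\psi}_2=\frac{\norm{R_t\bar\varphi-R_t^2\bar\varphi}_2}{2t}
\le\frac3t\norm\psi_2.
\]
Lemma~\ref{lem:basic}(c) now gives $t\le21\tau$.

It remains to compare $M$ with $\LV(\varphi)$. Decompose
\[
u=R_1\bar\varphi+\int_1^\tau R_s^2\bar\varphi\,ds+R_\tau u.
\]
By \eqref{eq:hardy} and Lemma~\ref{lem:basic}(c),
\begin{align*}
\En(R_1\bar\varphi)&\le2\norm{R_1\bar\varphi}_2^2\le8M,\\
\En(R_s^2\bar\varphi)&\le s^{-1}\norm{R_s^2\bar\varphi}_2\norm{R_s\bar\varphi}_2\le2M/s^2,\\
\En(R_\tau u)&=\inner{R_\tau u}{R_\tau\bar\varphi}_\pi
\le7\tau\norm{R_\tau\bar\varphi}_2^2\le28M.
\end{align*}
Hence $\En(u)^{1/2}\le C\ell_\tau\sqrt M$. Finally, $\LV(\varphi)\le2\En(u)$ by
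\eqref{eq:lrv}.
\end{proof}

The next lemma is a stationary form of Doob's upcrossing argument.

\begin{lemma}[Crossing rate]\label{lem:cross}
Let $v\ge0$ be bounded, with $v=0$ on $B$ and $v\ge v_0>0$ on $A$. For the
stationary chain,
\[
\E\,U_{A,B}(N)\le N\,\pi\big((v-Pv)_+\big)/v_0.
\]
\end{lemma}

\begin{proof}
Let $I_t=1$ if the most recent visit to $A\cup B$ at or before time $t-1$ was to
$B$, and let $I_t=0$ otherwise. Each completed passage contributes at least $v_0$
to $\sum_{t=1}^NI_t(v(z_t)-v(z_{t-1}))$. An incomplete passage contributes a
nonnegative amount. The same sum without the factors $I_t$ has mean zero. Since
$I_t$ is predictable,
\[
v_0\,\E\,U_{A,B}(N)\le\E\sum_{t=1}^N(1-I_t)(v-Pv)(z_{t-1})
\le N\pi\big((v-Pv)_+\big).\qedhere
\]
\end{proof}

\paragraph{A radial truncation.}
Fix a smooth concave nondecreasing function $n:[0,\infty)\to[0,1]$ with
$n(s)=2s$ on $[0,1/4]$ and $n=1$ on $[1,\infty)$. In any dimension, put
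$\mathsf N(v)=n(\norm v)v/\norm v$. Then $\norm{\mathsf N(v)}\le\min\{1,2\norm v\}$
and $\norm{D\mathsf N}\le2$. The second derivative of $\mathsf N$ is bounded by
an absolute constant.

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Choose $\varphi\in\mathcal C_\delta$ with $\LV(\varphi)\ge\delta\Gamma(\delta)/2$.
Take $\psi$ and $t$ from Lemma~\ref{lem:slow}, and put $a=\norm\psi_2^2\le1$.
Then
\begin{equation}\label{eq:ta}
ta\ge c\,\delta\,\Gamma(\delta)/\ell_\tau^2.
\end{equation}
Since $t\le21\tau$, the hypothesis makes $a/(\ell\delta)$ as large an absolute
constant as we wish. In particular, $a\ge\delta$.

\emph{Step 1: normalization.}
We have $\int_{a/2}^1\pi(\norm\psi^2\ge\lambda)\,d\lambda\ge a/2$ and
$\int_{a/2}^1d\lambda/\lambda\le\ell$. Hence there is $\rho\in(0,1]$ such that
$q:=\pi(\norm\psi\ge\rho)$ satisfies $\rho^2q\ge a/(2\ell)$. With $Q:=a/\rho^2$,
\[
a\le Q\le2\ell q.
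\]
Set $\theta=\mathsf N(\psi/\rho)$. This is $\psi$ times a scalar in
$[0,2/\rho]$, and $\norm\theta=1$ where $\norm\psi\ge\rho$. Thus
\begin{equation}\label{eq:ovtheta}
\ov(\theta)\le4\delta/\rho^2\le8\ell q\delta/a.
\end{equation}
Taylor's formula gives
\[
\norm{(I-P)\theta(z)}\le\frac2\rho\norm{(I-P)\psi(z)}
+\frac C{\rho^2}\int\norm{\psi(y)-\psi(z)}^2P(z,dy).
\]
Multiply by $\norm{\theta(z)}$, bounding it by $2\norm{\psi(z)}/\rho$ in the
first term and by $1$ in the second. Lemma~\ref{lem:slow} gives
$\En(\psi)\le\norm\psi_2\norm{(I-P)\psi}_2\le3a/t$. Integration therefore yields
\begin{equation}\label{eq:slowtheta}
\pi\big(\norm\theta\,\norm{(I-P)\theta}\big)\le CQ/t.
\end{equation}

\emph{Step 2: random slabs.}
Put $p:=2^{11}\ell^2\delta^2/a^2$. This is at least $\delta^2$, and it is smaller
than any prescribed absolute constant. Let $\xi$ be a standard normal variable
with density $\phi$. Define $\kappa\ge2$ by $\Prob(|\xi|\ge\kappa)=p$, and put
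$\kappa'=\kappa-1/\kappa$. The Gaussian tail bounds
$\phi(\kappa)/\kappa\le p\le e^{-\kappa^2/2}$ give
\[
\kappa^2\le4\ell,\qquad \phi(\kappa')\le e\kappa p,\qquad
\Prob(|\xi|>\kappa')\le Cp.
\]
For a standard Gaussian vector $g$, define the disjoint sets
\[
A_g=\{z:\norm{\psi(z)}\ge\rho,\ |\inner g{\theta(z)}|\ge\kappa\},\qquad
B_g=\{z:|\inner g{\theta(z)}|\le\kappa'\}.
\]

Clearly $\E\,\pi(A_g)=pq$. If $\xi,\xi'$ are standard normals with correlation
$s$ and $u$ is an even function, then
$\operatorname{Cov}(u(\xi),u(\xi'))\le s^2\operatorname{Var}u(\xi)$. Indeed, the
Hermite expansion of $u$ has only even degrees. With \eqref{eq:ovtheta}, this
gives
\[
\operatorname{Var}\pi(A_g)\le p\,\ov(\theta)^2\le p^2q^2/32.
\]
Chebyshev's inequality yields $\Prob(\pi(A_g)<pq/2)\le1/8$. Since
$\norm\theta\le1$, Markov's inequality yields $\Prob(\pi(B_g)<1/2)\le Cp\le1/8$.
Call $g$ \emph{good} if $\pi(A_g)\ge pq/2$ and $\pi(B_g)\ge1/2$. This event has
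probability at least $3/4$.

\emph{Step 3: crossing rates.}
Let $v_g=(|\inner g\theta|-\kappa')_+$. This is a convex function of $\theta$, so
Jensen's inequality gives
\[
(v_g-Pv_g)_+\le\ind{|\inner g\theta|>\kappa'}\,|\inner g{(I-P)\theta}|.
\]
Fix $z$ with $\theta=\theta(z)\ne0$ and a vector $b$. Split $g$ into its
components along and orthogonal to $\theta$. Then
\[
\E\big[\ind{|\inner g\theta|>\kappa'}\,|\inner gb|\big]
\le4\norm b\,\phi(\kappa'/\norm\theta)
\le4\norm b\,\norm\theta\,\phi(\kappa').
\]
The last step holds because $s\phi(s)$ decreases on $[1,\infty)$.

We have $v_g=0$ on $B_g$ and $v_g\ge1/\kappa$ on $A_g$. Lemma~\ref{lem:cross}
bounds $\E\,U_{A_g,B_g}(N)$ by $N\varrho_g$, where
$\varrho_g:=\kappa\,\pi((v_g-Pv_g)_+)$. By \eqref{eq:slowtheta},
\[
\E[\varrho_g\mid g\text{ good}]\le C\kappa^2pQ/t.
\]

\emph{Step 4: a finite system.}
Draw $g_1,g_2,\dots$ independently from the Gaussian law conditioned on being
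good. For each unit vector $w$, this law gives the event
$|\inner gw|\ge\kappa$ probability at most $4p/3$. Complements of slabs in a
finite-dimensional space form a VC class, so their empirical frequencies
converge uniformly \cite{vc}. The averages of $\varrho_{g_i}$ converge as well.
For some $r$ and some realization, we therefore have
\[
\sup_z\frac1r\sum_{i\le r}\ind{z\in A_{g_i}}\le3p,\qquad
\frac1r\sum_{i\le r}\varrho_{g_i}\le C\kappa^2pQ/t.
\]
The pairs $(A_{g_i},B_{g_i})$ form an $(m,\beta)$-system with
\[
\beta^2=\frac{12}{pq^2},\qquad m=\frac t{C\kappa^2pQ}.
\]
The condition on the sets $B_{g_i}$ holds because $\beta^2\ge4$. Since
$q\ge a/(2\ell)$, we have $pq^2\ge2^9\delta^2$, and so $\beta\le1/\delta$.
Finally,
\[
\frac m\beta\ge\frac{c\,t\,q}{\kappa^2\sqrt p\,Q}\ge\frac{c\,ta}{\ell^3\delta},
\]
and \eqref{eq:ta} completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

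\subsection{The Instance}

Let $(A_i,B_i)_{i\le r}$ be the system and let $T\ge2$ be even. Take orthonormal
vectors $e_j,v_j,u_{j,i}\in\R^d$ for $j\le T$ and $i\le r$. Put $S_{j,i}=B_i$ for
odd $j$ and $S_{j,i}=A_i$ for even $j$. The \emph{key} of stage $j$ and its mean
are
\[
k_j(z)=\frac1{\sqrt r}\sum_i\frac{\ind{z\in S_{j,i}}}{\pi(S_{j,i})}\,u_{j,i},
\qquad u_j=\pi(k_j)=\frac1{\sqrt r}\sum_iu_{j,i}.
\]
Thus $\norm{k_j(z)}\le\beta$, and the vectors $u_j$ are orthonormal.

Fix the following smooth functions. Their first two derivatives are bounded by
absolute constants.
\begin{itemize}[itemsep=1pt]
\item $\varrho(w)=4\mathsf N(w/8)$. It equals $w$ for $\norm w\le2$, and it
satisfies $\norm\varrho\le4$ and $\norm{D\varrho}\le1$.
\item A radial $b:\R^d\to[0,1]$, equal to $1$ for $\norm w\le1/4$ and to $0$ for
$\norm w\ge1/3$.
\item $\Psi:\R\to[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.
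\item $\Phi:\R\to\R$ with $0\le\Phi'\le1$. It vanishes on $[-1/2,1/2]$, has slope
$1$ on $(-\infty,-1]\cup[1,2]$, and is constant on $[3,\infty)$.
\item A nondecreasing $\Upsilon:\R\to[-2,2]$, equal to the identity on $[-1,1]$
and constant on $[2,\infty)$.
\end{itemize}
Set
\[
C_s=4(1+4\norm{\nabla b}_\infty),\qquad
C_y=1+8C_s\norm{\Psi'}_\infty,\qquad
\mu=\frac1{4(1+2\norm{\nabla b}_\infty)}.
\]
For $x=(y,s,w)\in\R^{3d}$, put
\[
\zeta_j=\sqrt\beta\,\inner{e_j}y,\qquad
a_j=(1-\Psi(\zeta_j))\prod_{i<j}\Psi(\zeta_i),
\]
and define
\begin{align*}
H(x;z)={}&-C_y\sum_j\Phi(\zeta_j)
+C_s\Big(\tfrac12\norm s^2-\sum_ja_j\inner{v_j}{\varrho(s)}\Big)\\
&+\tfrac12\norm w^2-\sum_jb(s-v_j)\inner{k_j(z)}{\varrho(w)}
-\mu\sum_jb(w-u_j)\Upsilon(\zeta_j).
\end{align*}
Its mean $\bar H$ is obtained by replacing $k_j(z)$ with $u_j$.

The variable $y$ records the completed stages. It draws $s$ to the vector $v_j$
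of the first incomplete stage. This activates the key $k_j$, whose mean draws $w$
to $u_j$. Once $w$ is near $u_j$, the last term advances $\zeta_j$. The variables
$s$ and $w$ are reused at every stage, so the whole path fits in a small ball.

\begin{lemma}[Regularity]\label{lem:reg}
For an absolute constant $C_1$, each $H(\cdot;z)$ is $C_1\beta$-smooth,
$\norm{\nabla H(x;z)-\nabla\bar H(x)}\le C_1\beta$, and
$\bar H(0)-\inf\bar H\le C_1T$.
\end{lemma}

\begin{proof}
The bumps $b(s-v_j)$ have disjoint supports, as do the bumps $b(w-u_j)$. Hence
the sum containing the keys has gradient and Hessian of norm at most $C\beta$.
This proves the noise bound. The sums containing $\Phi$ and $\Upsilon$ have
Hessians of norm at most $C\beta$. Also $\sum_ja_j\le1$, $\Phi\le3$ and
$\bar H(0)=0$, which prove the last claim.

It remains to show that $\zeta\mapsto(a_j)_j$ has bounded first and second
derivatives as a map into $\ell_2$. It suffices to treat $\Sigma=\sum_ja_j\xi_j$
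with $|\xi_j|\le1$. Write $p_j=\Psi(\zeta_j)$. Then $a_j$ is the probability that
the first failure occurs at $j$ in independent trials with success probabilities
$p_j$. The function $\Sigma$ is multilinear in the $p_j$, and
\[
|\partial_{p_i}\Sigma|\le2\prod_{l<i}p_l,\qquad
|\partial_{p_i}\partial_{p_k}\Sigma|\le2\prod_{l<k,\,l\ne i}p_l\quad(i<k).
\]
Since $1-\Psi$ is nonnegative with bounded second derivative, we have
$\Psi'^2\le C(1-\Psi)$. The squared gradient of $\Sigma$ in $\zeta$ is therefore
at most $C\sum_ia_i\le C$. The squared Frobenius norm of the off-diagonal part of
its Hessian is at most
\[
C\sum_{i<k}(1-p_i)(1-p_k)\prod_{l<k,\,l\ne i}p_l\le C,
\]
because each summand is the probability that the first two failures occur at $i$
and $k$. The diagonal entries are bounded by $2\norm{\Psi''}_\infty$. Passing from
$\zeta$ to $y$ multiplies these derivative bounds by at most $\beta$.
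\end{proof}

\begin{lemma}[Large gap]\label{lem:gap}
If $\zeta_T\le1$ and $R^2\ge4(8+9T/\beta)$, then
\[
\inner{\nabla\bar H(x)}x+R\norm{\nabla\bar H(x)}\ge R\mu/2.
\]
\end{lemma}

\begin{proof}
The contribution of the sum containing the $a_i$ to $\partial_{\zeta_j}\bar H$
vanishes unless $\zeta_j\in(1,2)$. Its size is at most
$8C_s\norm{\Psi'}_\infty$. Consequently:
\begin{itemize}[itemsep=1pt]
\item $\partial_{\zeta_j}\bar H\le0$ everywhere;
\item $\partial_{\zeta_j}\bar H\le-1$ when $\zeta_j\in(-\infty,-1]\cup[1,2]$;
\item $\partial_{\zeta_j}\bar H=0$ when $\zeta_j\ge3$.
\end{itemize}

We first show that $\norm{\nabla\bar H}\ge\mu$. Suppose not. We have
$\inner{e_j}{\nabla_y\bar H}=\sqrt\beta\,\partial_{\zeta_j}\bar H$ and
$\beta\ge1$, so every $\zeta_j$ lies in $(-1,1)\cup(2,\infty)$. Let $j$ be the
first index with $\zeta_j<1$. Then $a_j=1$ and all other $a_i$ vanish.

The bound on $\nabla_s\bar H$ gives
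\[
C_s\norm{s-D\varrho(s)v_j}\le\mu+4\norm{\nabla b}_\infty\le C_s/4.
\]
Hence $\norm s\le5/4$, so $D\varrho(s)=I$ and $\norm{s-v_j}\le1/4$. Thus
$b(s-v_j)=1$ and the other bumps in $s$ vanish. The bound on $\nabla_w\bar H$ now
gives
\[
\norm{w-D\varrho(w)u_j}\le\mu+2\mu\norm{\nabla b}_\infty=1/4.
\]
In the same way, $b(w-u_j)=1$. It follows that
$\partial_{\zeta_j}\bar H\le-\mu\Upsilon'(\zeta_j)=-\mu$, a contradiction.

Next we bound the radial derivative. In
$\inner{\nabla_y\bar H}y=\sum_j\zeta_j\partial_{\zeta_j}\bar H$, only the terms
with $\zeta_j\in[0,3]$ can be negative. Hence
\[
\inner{\nabla_y\bar H}y\ge-3\sqrt{T/\beta}\,\norm{\nabla_y\bar H}.
\]
If $\norm s\ge2$, the bumps in $s$ vanish and
$\inner{\nabla_s\bar H}s\ge C_s(\norm s^2-\norm s)\ge0$. In all cases, therefore,
$\inner{\nabla_s\bar H}s\ge-2\norm{\nabla_s\bar H}$. The same bound holds for $w$.
By Cauchy--Schwarz,
\[
\inner{\nabla\bar H}x\ge-(8+9T/\beta)^{1/2}\norm{\nabla\bar H}
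\ge-\tfrac R2\norm{\nabla\bar H}.\qedhere
\]
\end{proof}

\subsection{The Time Needed to Find the Keys}

\begin{lemma}[Hiding]\label{lem:hide}
Fix $R$, an integer $N\le mT/16$ and a query bound. For large enough $d$, draw
the orthonormal family uniformly at random and start the chain from $\pi$. Then
every streaming algorithm for $H$ on the ball of radius $R$ that uses $N$ states
outputs a point with $|\zeta_T|<1/2$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Let $t_0=0$. Let $t_j$ be the first $t\ge t_{j-1}$ such that at least $3r/4$ of
the sets $S_{j,i}$ have been visited during $[t_{j-1},t]$. These times depend
only on the trajectory.

Consider two consecutive stages $2l-1$ and $2l$. For at least $r/2$ indices $i$,
the chain visits $B_i$ during $[t_{2l-2},t_{2l-1}]$ and $A_i$ during
$[t_{2l-1},t_{2l}]$. Since $A_i$ and $B_i$ are disjoint, the event $t_T<N$
implies $r^{-1}\sum_iU_{A_i,B_i}(N)\ge T/4$. Markov's inequality gives
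\[
\Prob(t_T<N)\le\frac{4N}{mT}\le\frac14.
\]

Condition on a trajectory with $t_T\ge N$ and on the algorithm's random seed. At
a time $t\in[t_{j-1},t_j)$, call the following vectors \emph{exposed}:
\begin{itemize}[itemsep=1pt]
\item $v_1,\dots,v_j$ and $e_1,\dots,e_{j-1}$;
\item all $u_{l,i}$ with $l<j$;
\item each $u_{j,i}$ whose set $S_{j,i}$ was visited during $[t_{j-1},t]$.
\end{itemize}
The exposed index set is now deterministic and increases with $t$. Call $x$
\emph{blind} at time $t$ if each of $y,s,w$ has inner product less than
\[
\kappa_0:=\min\{1/(2\sqrt\beta),\,1/(6\sqrt r)\}
\]
in absolute value with every unexposed vector. This is an open condition.

At a blind point, $|\zeta_l|<1/2$ for $l\ge j$, and $b(s-v_l)=0$ for $l>j$. Also
$b(w-u_l)=0$ for $l\ge j$. To see this, project onto the span of the unexposed
vectors $u_{l,i}$. The projection of $u_l$ has norm at least $1/2$, while that of
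$w$ has norm at most $1/6$. Finally, $k_1(z_t),\dots,k_j(z_t)$ involve only
exposed vectors.

Let $H_t$ be obtained from $H(\cdot;z_t)$ by setting $\zeta_l=0$ for $l\ge j$ and
deleting the bump terms just listed. Then $H_t$ depends only on exposed vectors,
and it agrees with $H(\cdot;z_t)$ near every blind point.

Run the algorithm with the answers of $H_t$ at time $t$, treating the output as a
last query at time $N-1$. Every query at time $t$ is a function of the vectors
exposed at that time. Given these vectors, each unexposed vector is uniform on
the unit sphere of a subspace of dimension at least $d-T(r+2)$. By Chebyshev's
inequality, any one of the required inner-product bounds fails with probability
at most
\[
\frac{R^2}{\kappa_0^2\,(d-T(r+2))}.
\]
Take a union bound over times, query numbers, the three blocks and the unexposed
vectors. The number of events does not depend on $d$. For large $d$, all queries
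are therefore blind with probability at least $3/4$. On this event, induction
shows that the modified run equals the true run, and its output has
$|\zeta_T|<1/2$.
\end{proof}

\subsection{Scaling}

Let $\X$ be the centered ball of diameter $D$, and take $x_0=0$ and $h=0$. Set
\[
f(x;z)=\nu\lambda\,H(x/\lambda;z),\qquad
\nu=\frac{16\eps}{\mu D},\qquad \lambda=\frac{C_1\beta\nu}L,\qquad R=\frac D{2\lambda}.
\]
Let $T$ be the largest even integer not exceeding
\[
\frac{\Delta}{288\,C_1\nu\lambda}=\frac{\T}{C_2\beta},
\]
where $C_2$ is an absolute constant.

Choose $c_0$ small. Then $\beta\le c_0/\delta$ gives $C_1\beta\nu\le\Gs/16$.
Since $1/\delta\le\T$, it also gives $T\ge2$, and hence $T\ge\T/(2C_2\beta)$. By
Lemma~\ref{lem:reg}, the losses satisfy Assumptions~\ref{asm:problem}
and~\ref{asm:loss}. The remaining conditions in \eqref{eq:range} give
\[
\lambda\le\frac{\Gs}{16L}\le\frac D{16},\qquad
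\frac{\lambda^2T}\beta\le\frac\Delta{288L}\le\frac{D^2}{288}.
\]
Therefore $R^2\ge4(8+9T/\beta)$.

On the ball, $\gap(x)=\inner{\nabla f(x)}x+\frac D2\norm{\nabla f(x)}$.
Lemma~\ref{lem:gap} shows that $\gap(x)\ge\nu\lambda R\mu/2=4\eps$ whenever
$x/\lambda$ has $\zeta_T\le1$. If $N\le mT/16$, Lemma~\ref{lem:hide} gives
$\E\gap(\hat x)\ge2\eps$ on average over the orthonormal family. The same bound
then holds for some fixed family. Hence
\[
N^*>mT/16\ge c\,(m/\beta)\T.\tag*{\qed}
\]

\section{Proofs for the Examples}\label{app:ex}

\subsection{Proof of Proposition~\ref{prop:formulas}}

(a) By induction and the invariance of $\pi$, the stationary law of $(z_0,z_j)$
is the sum of two parts. The first is the measure $r^j\pi$ on the diagonal. The
second has a density $p_j$ with respect to $\pi\otimes\pi$. Since $\pi$ has no
atoms, $r^j\le\dmix(j)$, so $\kappa_P$ is finite.

For $\varphi\in\mathcal C_\delta$, the kernel
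$K(z,z')=\inner{\varphi(z)}{\varphi(z')}$ is bounded by $1$ and has
$L^2(\pi\otimes\pi)$ norm at most $\delta$. Hence $\norm{\pi(\varphi)}^2\le\delta$,
and for every $M>0$,
\[
\Big|\iint Kp_j\,d\pi\,d\pi\Big|\le M\delta+\iint p_j\ind{p_j>M}\,d\pi\,d\pi.
\]
As $\delta\to0$, the lag-$j$ autocovariance of $\varphi$ is therefore
$\pi(r^j\norm\varphi^2)+o(1)$, uniformly on $\mathcal C_\delta$. It is also bounded
by the summable sequence $2\dmix(j)$. Summing over lags gives, uniformly,
\[
\LV(\varphi)=\pi\Big(\frac{1+r}{1-r}\norm\varphi^2\Big)+o(1)\le\kappa_P+o(1).
\]
For the reverse inequality, partition $\Z$ into $\lceil\delta^{-2}\rceil$ cells of
equal measure and map the cells to orthonormal vectors. This map lies in
$\mathcal C_\delta$ and has unit norm everywhere.

(b) Let $\phi_i$ be orthonormal eigenfunctions for the $\lambda_i$, and let
$K=\lceil\delta^{-2}\rceil$. For $\varphi\in\mathcal C_\delta$, put
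$x_i=\norm{\pi(\phi_i\varphi)}^2$. Then $\LV(\varphi)=\sum_i\gamma_ix_i$ and
$\sum_ix_i\le1$. The $x_i$ are diagonal entries of the Gram operator of
$\varphi$, whose Hilbert--Schmidt norm is $\ov(\varphi)$. Hence
$\sum_ix_i^2\le\delta^2$. Since $\gamma_{K+1}\le S(\delta)/\sqrt K$,
\[
\LV(\varphi)\le\delta S(\delta)+\gamma_{K+1}\le2\delta S(\delta).
\]

Now suppose that $P$ is transitive. Start from
$x_i=\delta\gamma_i\ind{i\le K}/(2S(\delta))$ and average these numbers within
each eigenspace. The result satisfies
\[
\sum_ix_i\le1,\qquad \sum_ix_i^2\le\delta^2,\qquad
\sum_i\gamma_ix_i=\delta S(\delta)/2.
\]
By transitivity, the sum of $\phi_i(z)^2$ over an eigenspace equals its dimension
for every $z$. Thus $\varphi=(\sqrt{x_i}\,\phi_i)_i$ lies in $\mathcal C_\delta$,
which proves the lower bound. \qed

\begin{remark}[Explicit weights]\label{rem:explicit}
In the setting of part (b), suppose that all $\lambda_i\ge0$, and let
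$K=\lceil\alpha^{-2}\rceil$. For any block length $m\ge S(\alpha)/\alpha$, the
weights
\[
W(\omega,z)=\sum_{i\le K}\hat\pi_\omega(\phi_i)\,\phi_i(z)
\]
give the conclusion of Theorem~\ref{thm:weights}. Indeed, the error of
\eqref{eq:two} is
\[
\sum_{i>K}\pi(\phi_i\varphi)\,\hat\pi_\omega(\phi_i)
-\sum_{i\le K}(\hat\pi_{\omega'}-\pi)(\phi_i\varphi)\,\hat\pi_\omega(\phi_i).
\]
The variables $\hat\pi_\omega(\phi_i)$ are centered and uncorrelated, with
variances at most $\gamma_i/m$. The matrix
$M_{il}=\norm{\pi(\phi_i\phi_l\varphi)}^2$ is symmetric, and its row sums are at
most $1$ by Bessel's inequality. The mean squared error is therefore at most
\[
\frac{\gamma_{K+1}}m+\frac1{m^2}\sum_{i\le K}\sum_l\gamma_i\gamma_lM_{il}
\le\frac{\alpha S(\alpha)}m+\frac{S(\alpha)^2}{m^2}\le2\alpha^2.
\]
Here we used $2\gamma_i\gamma_l\le\gamma_i^2+\gamma_l^2$ for $l\le K$, and
$\gamma_l\le\gamma_i$ for $l>K$.
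\end{remark}

\subsection{Proof of Corollary~\ref{cor:examples}}

In each case we estimate the profile and apply Theorems~\ref{thm:upper}
and~\ref{thm:lower}.

(a) Here $\dmix(j)=(1-q)^j$, so $\tau\le3/q$. Also
$\LV(\varphi)=\frac{2-q}q\norm{\varphi-\pi(\varphi)}_2^2$. The partition map from
the preceding proof gives $\Gamma(\delta)\ge\tau/(6\delta)$ for $\delta<1$. Every
chain satisfies $\Gamma(\delta)\le8\tau/\delta$.

(b) Proposition~\ref{prop:formulas}(a) gives $\Gamma(\delta)\sim\kappa_P/\delta$.
This eventually exceeds $C\tau\ell\ell_\tau^2$.

(c) The walk has $\tau\asymp n^2$ \cite{levin}. Its eigenvalues are
\[
\frac12+\frac1{2k}\sum_{l\le k}\cos(2\pi\xi_l/n),\qquad \xi\in\mathbb Z_n^k.
\]
Counting lattice points gives $\gamma_i\asymp n^2i^{-2/k}$ for $i<n^k$. For
$k\ge5$ and $\delta\ge n^{-k/2}$, Proposition~\ref{prop:formulas}(b) therefore
gives $\Gamma(\delta)\asymp\tau\delta^{-(1-4/k)}$.

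(d) Here $\tau=1$ and $\LV$ is the ordinary variance. For
$\varphi\in\mathcal C_\delta$, the diagonal terms of the overlap give
$\sum_i\pi_i^2\norm{\varphi(i)}^4\le\delta^2$. For every $K$, Cauchy--Schwarz
yields
\[
\LV(\varphi)\le\sum_i\pi_i\norm{\varphi(i)}^2\le\delta\sqrt K+\sum_{i>K}\pi_i.
\]
Take $K\asymp\delta^{-2/(2s-1)}$. Both terms are then of order $K^{1-s}$.

Conversely, map the states $K+1,\dots,2K$ to orthonormal vectors and all other
states to zero. This map has overlap of order $K^{1/2-s}$, which is at most
$\delta$ if the constant in $K$ is large enough. Its variance is of order
$K^{1-s}$. Hence $\Gamma(\delta)\asymp\delta^{-1/(2s-1)}$. \qed

\end{document}
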